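\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage{geometry}

\newcommand{\df}[1]{\textbf{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\title{How Many Swaps Does Efficiency Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents is assigned one object in each of $T$ periods. We count the same-period swaps needed to remove envy in the fairest efficient allocation. With additive utilities and ex-ante efficiency (no lottery dominates the allocation), the worst case over all horizons is exactly $\floor{n/2}$ swaps. The lower bound holds even for nearly identical utilities. Thus swap envy-freeness and ex-ante efficiency can be guaranteed together if and only if $n\le 3$. With two agents, responsive preferences, and ordinary Pareto efficiency, the worst case is exactly $\floor{T/4}$ swaps for $T\ge4$. A lower bound linear in $T$ remains when preferences are also directionally separable, and it applies to swap bounded envy as well.
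\end{abstract}

\section{Introduction}

Alice, Bob, Carol, and Dave share a house for eleven terms. Its four rooms are worth $1$, $2$, $3$, and $4$ per term. Suppose that the rooms are always assigned in cyclic order: Bob's room is one step better than Alice's, except that he has the worst room when she has the best. Carol follows Bob in the same way, Dave follows Carol, and Alice follows Dave. The best room is handed out eleven times, so someone, say Alice, gets it at most twice. Bob is then ahead of her by at least $9\times1-2\times3=3$. Trading rooms with him for one term closes the gap by at most $2$. She would envy him after any single swap.

In the language of \citet{EGL}, the assignment is not \df{swap envy-free (swapEF)}. The housemates could avoid the problem by giving up the cyclic order. We show that an arbitrarily small difference in their tastes can make this wasteful: every swapEF assignment is then worse, for all four of them, than some lottery over assignments.

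\citet{EGL} prove two general results about such multi-dimensional problems. First, when agents have identical additive utilities, some Pareto efficient allocation is swapEF (their Proposition 4). Second, when preferences are responsive and directionally separable, a mechanism called TTC+SD achieves envy-freeness up to one good (EF1) and a relaxation of swapEF called \df{swap bounded envy (swapBE)} (their Proposition 2). The first result does not allow tastes to differ, and the second does not deliver efficiency. We ask how far each can be extended, allowing for more than one swap.

For additive utilities, we use \df{ex-ante efficiency}, which requires that no lottery Pareto dominate the allocation. The number of swaps that can be guaranteed with $n$ agents is exactly $\floor{n/2}$. Proposition~\ref{prop:lower} gives a problem with $n^2-n-1$ periods in which no ex-ante efficient allocation does better. Its agents rank the objects in the same way, and their utilities are as close to identical as we like. Proposition~\ref{prop:upper} shows that $\floor{n/2}$ swaps always suffice, whatever the number of periods. In particular, three agents with additive utilities always have a Pareto efficient swapEF allocation.

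Without additivity, ordinary Pareto efficiency is already an obstacle, and the number of swaps grows with the number of periods $T$. For two agents with responsive preferences and $T\ge4$, the best guarantee is exactly $\floor{T/4}$ swaps (Proposition~\ref{prop:responsive}). Finally, we impose all the assumptions of the TTC+SD mechanism. For every $k$, we give a problem with two agents and $30k+5$ periods in which no Pareto efficient allocation satisfies the $k$-swap version of swapBE or the $k$-good version of EF1 (Proposition~\ref{prop:directional}). So neither guarantee of TTC+SD can be combined with efficiency on its domain.

\paragraph{Related Literature.}

Swap envy-freeness is due to \citet{CN}, who study repeated matchings. When the only constraint is that bundles have equal size, \citet{BBV} show that it is compatible with Pareto efficiency for two additive agents, for identical utilities, and for binary utilities. In that setting, \citet{CRDS} find the exact number of swaps needed for arbitrary valuations and many agents, with no efficiency requirement.

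Our environment is a case of allocation under category constraints, for which \citet{BB} find EF1 allocations under additive utilities. Two papers on efficiency under these constraints are the closest to Section~\ref{sec:additive}. \citet{SHS} treat two agents, and their argument yields Proposition~\ref{prop:upper} for $n=2$. \citet{IM} find, for any $n$, an efficient allocation in which each agent can be made envy-free by reallocating at most $n(n-1)$ objects. Their reallocations may involve third parties, so the result does not bound the number of swaps between an agent and the one she envies. Our upper bound borrows from both papers, as we explain before its proof. We are not aware of an earlier lower bound on the number of swaps under additive utilities.

Beyond additivity, \citet{CKMPSW} observe that EF1 and Pareto efficiency can conflict. \citet{MS} and \citet{ChN} give examples with two submodular agents. \citet{Teh} shows that, for two agents with strictly increasing valuations, the conflict first arises at eight goods. His positive result gives the upper bound in Proposition~\ref{prop:responsive} for $T\le7$. We find the threshold for every number of swaps. The example in Proposition~\ref{prop:directional} uses some periods as a form of money, and is in the spirit of the conflict between envy-freeness and efficiency found by \citet{Tad}.

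\section{Setup}

We use the multi-dimensional environment of \citet{EGL}. There is a set $\N=\{1,\dots,n\}$ of agents, with $n\ge2$, and a set $O_t$ of $n$ objects for each period $t=1,\dots,T$. A \df{bundle} is an element of $\prod_t O_t$. An \df{allocation} $\mu$ consists of a bijection $\mu_t:\N\to O_t$ for each $t$. We write $\mu(i)$ for the bundle of agent $i$, and $\mu_D(i)$ and $\mu_{-D}(i)$ for its parts inside and outside a set of periods $D$.

Each period also has a null object $\emptyset_t$, which is no better than any real object. It enters the definitions of EF1 and directional separability. Allowing allocations to use null objects would not affect our conclusions about efficient allocations: a null object can always be replaced by an unassigned real one, and in all our examples this is a strict improvement.

\paragraph{Properties of preferences.}

Agent $i$ has a complete and transitive preference $\succeq_i$ over $\prod_t(O_t\cup\{\emptyset_t\})$. The preference is
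\begin{itemize}
\item \df{responsive} if she has a strict ranking of the objects of each period, and replacing one object by a higher-ranked one always makes her strictly better off;
\item \df{directionally separable} if, for all $t\ge2$, $o_t\in O_t$, and $S,S'\in\prod_{\tau<t}O_\tau$, we have $S\succeq_i S'$ if and only if $(S,o_t)\succeq_i(S',o_t)$, where omitted periods are filled with null objects;
\item \df{additive} if it is represented by a utility $u_i(o_1,\dots,o_T)=\sum_t u_i(o_t)$.
\end{itemize}

\paragraph{Fairness.}

For $k=1$, the following notions are swapEF, swapBE, and EF1.

\begin{definition}
Let $k\ge0$ be an integer. An allocation $\mu$ is
\begin{itemize}
\item \df{$k$-swapEF} if, for all $i,j$, there is a set $D$ of at most $k$ periods with
\[(\mu_D(j),\mu_{-D}(i))\succeq_i(\mu_D(i),\mu_{-D}(j));\]
\item \df{$k$-swapBE} if, for all $i,j$, there are a set $D$ of at most $k$ periods and a reference bundle $o\in\prod_tO_t$ with
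\[\mu(i)\succeq_i o\quad\text{and}\quad(\mu_D(j),o_{-D})\succeq_i(o_D,\mu_{-D}(j));\]
\item \df{EF$k$} if, for all $i,j$, there is a set $D$ of at most $k$ periods with $\mu(i)\succeq_i(\emptyset_D,\mu_{-D}(j))$.
\end{itemize}
\end{definition}

A $k$-swapEF allocation is $k$-swapBE, since we may take $o=\mu(i)$. Every allocation is $\lceil T/2\rceil$-swapEF, because swapping in $D$ and swapping in its complement produce the same two bundles with their owners reversed \citep[see][]{CRDS}. So no lower bound can be more than linear in $T$.

\paragraph{Efficiency.}

An allocation is \df{Pareto efficient} if no other allocation is weakly better for every agent and strictly better for some. Given additive utilities, it is \df{ex-ante efficient} if no lottery over allocations achieves such an improvement in expected utility. This stronger property is also called fractional Pareto optimality.

Given weights $w\in\mathbf{R}^n$, say that $\mu$ is \df{$w$-optimal} if it maximizes $\sum_iw_iu_i(\mu(i))$. We use two standard facts. If $\mu$ is $w$-optimal for strictly positive weights, then it is ex-ante efficient. If no lottery is strictly better than $\mu$ for every agent, then, by the separating hyperplane theorem, $\mu$ is $w$-optimal for some nonzero $w\ge0$.

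\section{Additive utilities}\label{sec:additive}

\subsection{Ex-ante efficiency can require $\floor{n/2}$ swaps}

With identical additive utilities, every allocation is ex-ante efficient, and \citet{EGL} show that one swap is enough. The slightest disagreement can raise this number to $\floor{n/2}$.

\begin{proposition}\label{prop:lower}
Let $n\ge2$, $k=\floor{n/2}-1$, and $\varepsilon>0$. There is a problem with $n$ agents, $T=n^2-n-1$ periods, and additive utilities such that:
\begin{enumerate}
\item all agents have the same strict ranking in each period, and any two agents' utilities for an object differ by at most $\varepsilon$;
\item every $k$-swapEF allocation is strictly worse, for every agent, than some lottery.
\end{enumerate}
In particular, no ex-ante efficient allocation is $k$-swapEF.
\end{proposition}

The construction gives a small bonus for following the cyclic order of the introduction. A planner with equal weights collects all the bonuses, and someone ends up in Alice's position. A planner with unequal weights, however close to equal, faces the same choices many times and resolves them in favor of the same agents. This creates even more envy.

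\begin{proof}
The objects in each period are rooms $1,\dots,n$. We read the names of agents modulo $n$. For an integer $s$, the \df{rotation} $\rho_s$ gives agent $i$ the room $\rho_s(i)\in\{1,\dots,n\}$ that is congruent to $i-s$ modulo $n$. Thus agent $s$ gets room $n$, and
\begin{equation}\label{eq:rotation}
\rho_{s-1}(i)=\rho_s(i+1)=
\begin{cases}
\rho_s(i)+1-n&\text{if } i\equiv s,\\
\rho_s(i)+1&\text{otherwise.}
\end{cases}
\end{equation}
Fix $0<\eta<\min\{\varepsilon,1/T\}$. The utility of agent $i$ for room $r$ in period $t$ is
\[
\begin{cases}
r+\eta&\text{if } r\in\{\rho_{t-1}(i),\rho_t(i)\},\\
r&\text{otherwise.}
\end{cases}
\]
Null objects are worth $0$. We call $\eta$ the \df{bonus}. The first statement is immediate.

For an allocation $\mu$, let $y_i(\mu)=\sum_t\mu_t(i)$ be the sum of the room numbers of agent $i$. The total $\sum_iy_i(\mu)$ is the same in all allocations.

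\begin{claim}\label{cl:gap}
If $\mu$ is $w$-optimal for a nonzero $w\ge0$, then there are agents $i,j$ and a number $M\ge1$ such that
\[
y_j(\mu)-y_i(\mu)\ge(n-1)M\qquad\text{and}\qquad\mu_t(j)-\mu_t(i)\le M\ \text{ for all }t.
\]
\end{claim}

\textbf{(Equal weights)} Suppose that all the weights are equal. Then $\mu$ maximizes the number of bonuses. Since $\rho_t$ gives everyone the bonus in period $t$, so does $\mu_t$.

It follows that $\mu_t$ is a rotation. Indeed, if $\mu_t\ne\rho_t$, then some agent $i$ has room $\rho_{t-1}(i)$. By \eqref{eq:rotation}, this room is $\rho_t(i+1)$, so agent $i+1$ must have her other bonus room, $\rho_{t-1}(i+1)$. Continuing around the circle gives $\mu_t=\rho_{t-1}$.

Let $c_i$ be the number of periods in which agent $i$ has room $n$. As $\sum_ic_i=T<n(n-1)$, some agent $i$ has $c_i\le n-2$. By \eqref{eq:rotation}, $\mu_t(i+1)-\mu_t(i)\le1$ for all $t$, and
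\[
y_{i+1}(\mu)-y_i(\mu)=T-nc_i\ge n-1.
\]
The claim holds with $j=i+1$ and $M=1$.

\textbf{(Unequal weights)} Otherwise, let $\lambda_i=w_i-\frac1n\sum_hw_h$ and $P=\sum_i\max\{\lambda_i,0\}$. Then $P>0$ and $\sum_i\lambda_i=0$, so
\begin{equation}\label{eq:spread}
\lambda\cdot z\le P\,\big(\max_iz_i-\min_iz_i\big)\qquad\text{for all }z\in\mathbf{R}^n.
\end{equation}
For $t=1,\dots,T+1$, let $\nu_t=\rho_t$ if $\lambda_t\ge0$ and $\nu_t=\rho_{t-1}$ otherwise, where the index of $\lambda$ is read modulo $n$. The allocation $\nu=(\nu_1,\dots,\nu_T)$ gives every agent every bonus. Since $\mu$ is $w$-optimal and $w\ge0$, we must have $w\cdot y(\mu)\ge w\cdot y(\nu)$. The coordinates of $y(\mu)$ and $y(\nu)$ have the same sum, so $\lambda\cdot y(\mu)\ge\lambda\cdot y(\nu)$.

View rotations as vectors in $\mathbf{R}^n$. By \eqref{eq:rotation}, $\lambda\cdot\rho_t-\lambda\cdot\rho_{t-1}=n\lambda_t$. Hence
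\[
\lambda\cdot\nu_t=\lambda\cdot\rho_{t-1}+n\max\{\lambda_t,0\}.
\]
The sum of $n$ consecutive rotations is a constant vector, which is orthogonal to $\lambda$. So the sum of $\lambda\cdot\nu_t$ over $n$ consecutive values of $t$ is $nP$. Now $T+1=n(n-1)$, and $\lambda\cdot\nu_{T+1}\le(n-1)P$ by \eqref{eq:spread}. Therefore
\[
\lambda\cdot y(\mu)\ge\lambda\cdot y(\nu)\ge n(n-1)P-(n-1)P=(n-1)^2P.
\]
By \eqref{eq:spread}, there are agents $i,j$ with $y_j(\mu)-y_i(\mu)\ge(n-1)^2$. Room numbers differ by at most $n-1$, so the claim holds with $M=n-1$.

\medskip
To finish, suppose that no lottery is strictly better than $\mu$ for everyone. Then Claim~\ref{cl:gap} applies. Each swap between $i$ and $j$ reduces the difference between their sums of room numbers by at most $2M$. Since $2k\le n-2$, after at most $k$ swaps the difference is still at least $(n-1-2k)M\ge1$. Bonuses add at most $T\eta<1$ to the value of $i$'s bundle, so she still envies $j$. Hence $\mu$ is not $k$-swapEF.
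\end{proof}

\begin{remark}
The second statement does not depend on ties in the utilities. Each of the finitely many allocations either violates $k$-swapEF or is strictly worse for everyone than some lottery. Both are systems of strict inequalities, so the statement holds for all nearby additive utilities.
\end{remark}

\begin{remark}
The example shows how much is gained by allowing a reference bundle. For $n\ge3$, the allocation with $\mu_t=\rho_t$ for all $t$ is ex-ante efficient, swapBE, and EF1. It maximizes the sum of utilities, and $y_i(\mu)$ equals a constant minus $i$. Each agent $j$ has room $n$ in some period $t$. Let $o$ be $\mu(j)$ with this room replaced by room $1$. For any $i$,
\[
u_i(o)\le y_j(\mu)-(n-1)+T\eta\le y_i(\mu)+T\eta=u_i(\mu(i)).
\]
This gives EF1. It also gives swapBE, because $(\mu_t(j),o_{-t})=\mu(j)\succ_i o=(o_t,\mu_{-t}(j))$.
\end{remark}

\subsection{$\floor{n/2}$ swaps are enough}

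\begin{proposition}\label{prop:upper}
Suppose that $n$ agents have additive utilities. For any number of periods, there is an ex-ante efficient allocation that is $\floor{n/2}$-swapEF.
\end{proposition}

Following \citet{IM}, we perturb the welfare function so that few periods have ties, and apply a fixed-point argument to the weights. They look for weights at which each agent is envy-free in some optimal allocation. We argue by contradiction, and find weights at which each agent either has much envy in some optimal allocation or has negligible weight. This conflicts with an observation used by \citet{SHS}: there can be no envy cycle in the part that the optimal allocations have in common.

\begin{proof}
For a set $F$ of periods, let
\[
e^\mu_{ij}(F)=\sum_{t\in F}\big[u_i(\mu_t(j))-u_i(\mu_t(i))\big].
\]
Say that $i$ has \df{persistent envy} in $\mu$ if there is a $j$ with $e^\mu_{ij}(F)>0$ for every $F$ that omits at most $n-1$ periods.

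If nobody has persistent envy, then $\mu$ is $\floor{n/2}$-swapEF. To see this, fix $i,j$ and a set $F$ that omits at most $n-1$ periods and has $e^\mu_{ij}(F)\le0$. Split the omitted periods into sets $D$ and $D'$ of size at most $\floor{n/2}$, named so that $e^\mu_{ij}(D)\ge e^\mu_{ij}(D')$. After swapping in $D$, the envy of $i$ for $j$ is $e^\mu_{ij}(F)+e^\mu_{ij}(D')-e^\mu_{ij}(D)\le0$.

So suppose, toward a contradiction, that someone has persistent envy in every allocation that is optimal for strictly positive weights. Among the finitely many numbers $e^\mu_{ij}(F)$, let $\gamma$ be the smallest positive one and $\Gamma$ the largest absolute value. Put
\[
\delta=\frac{\gamma}{2n\Gamma}\le\frac1{2n},\qquad
W=\Big\{w\in\mathbf{R}^n:\ \sum_iw_i=1,\ w_i\ge\delta\text{ for all }i\Big\}.
\]
Given a number $\xi_t(\pi)$ for each period $t$ and bijection $\pi:\N\to O_t$, define
\[
g_t(w,\pi)=\sum_iw_iu_i(\pi(i))+\xi_t(\pi).
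\]
An allocation $\mu$ is \df{selected at $w$} if $\mu_t$ maximizes $g_t(w,\cdot)$ for each $t$. Period $t$ is \df{tied at $w$} if $g_t(w,\cdot)$ has more than one maximizer.

\begin{claim}\label{cl:perturb}
We can choose $\xi$ so that: (a) $2T\max|\xi_t(\pi)|<\delta\gamma$; (b) someone has persistent envy in every allocation selected at a point of $W$; and (c) at most $n-1$ periods are tied at any point of $W$.
\end{claim}

Take an allocation that is not $w$-optimal for any $w\in W$. Its shortfall from the maximal weighted welfare is positive and continuous on the compact set $W$, so it is bounded away from zero. An allocation selected at $w$ has a shortfall of at most $2T\max|\xi_t(\pi)|$ at $w$. As there are finitely many allocations, (a) and (b) hold for all small enough $\xi$.

For (c), fix $n$ distinct periods and two distinct bijections $\pi_t,\pi'_t$ in each. If $g_t(w,\pi_t)=g_t(w,\pi'_t)$ in all these periods for some $w\in W$, then the vector $(\xi_t(\pi_t)-\xi_t(\pi'_t))_t\in\mathbf{R}^n$ lies in the image of $W$ under a fixed linear map. This image has dimension at most $n-1$, so such $\xi$ form a set of measure zero. There are finitely many choices of periods and bijections, so (c) holds for almost every $\xi$. This proves the claim.

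Fix such a $\xi$. Let $C_i$ be the set of $w\in W$ such that either $w_i=\delta$, or $i$ has persistent envy in some allocation selected at $w$. Each $C_i$ is nonempty and is a finite union of closed sets. By (b), the sets $C_i$ cover $W$.

\begin{claim}
The sets $C_1,\dots,C_n$ have a common point.
\end{claim}

This is a standard variant of the Knaster--Kuratowski--Mazurkiewicz lemma, with the following proof. Let $d_i(w)$ be the distance from $w$ to $C_i$. If there is no common point, then
\[
f_{i+1}(w)=\delta+(1-n\delta)\frac{d_i(w)}{\sum_hd_h(w)}\qquad\text{(indices modulo $n$)}
\]
defines a continuous map from $W$ to itself. By Brouwer's theorem, it has a fixed point $w$. This point is in some $C_i$, so $w_{i+1}=\delta$, and hence $w\in C_{i+1}$. Repeating the argument shows that all the weights equal $\delta$, which is impossible because $n\delta<1$.

\medskip
Let $w$ be a common point, $\mu$ an allocation selected at $w$, and $F$ the set of periods not tied at $w$. Say that $i$ \emph{points to} $j$ if $e^\mu_{ij}(F)>0$. All allocations selected at $w$ agree on $F$, and $F$ omits at most $n-1$ periods. Since $w\in C_i$ for all $i$, every agent with weight above $\delta$ points to someone.

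Start from an agent with weight at least $1/n$, and follow the pointers until an agent is repeated or an agent with weight $\delta$ is reached.
\begin{enumerate}
\item If an agent is repeated, we have a cycle. In the periods of $F$, give each agent in the cycle the objects of the next one. Weighted welfare rises by at least $\delta\gamma$.
\item Otherwise, we have a path that ends at an agent with weight $\delta$. In the periods of $F$, give each agent on the path the objects of the next one, and give the last agent the objects of the first. Weighted welfare rises by at least $\gamma/n-\delta\Gamma=\gamma/(2n)\ge\delta\gamma$.
\end{enumerate}
By Claim~\ref{cl:perturb}(a), in either case the change strictly increases $\sum_tg_t(w,\mu_t)$. This contradicts the fact that $\mu$ is selected at $w$.
\end{proof}

Taking Propositions~\ref{prop:lower} and~\ref{prop:upper} together settles the case of one swap.

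\begin{corollary}
Every problem with $n$ agents and additive utilities has an ex-ante efficient swapEF allocation if and only if $n\le3$.
\end{corollary}

\begin{remark}
The upper bound holds for ordinary Pareto efficiency too, but the lower bound uses lotteries. We do not determine the best guarantee for ordinary Pareto efficiency with $n\ge4$ additive agents.
\end{remark}

\section{Responsive preferences}

We now drop additivity and ask only for Pareto efficiency. Throughout this section there are two agents, for whom one swap would be enough under additive utilities.

\subsection{Pareto efficiency can require $\floor{T/4}$ swaps, and no more}

\begin{proposition}\label{prop:responsive}
Suppose that $n=2$ and $T\ge4$.
\begin{enumerate}
\item There are responsive preferences for which no Pareto efficient allocation is $(\floor{T/4}-1)$-swapEF.
\item For all responsive preferences, some Pareto efficient allocation is $\floor{T/4}$-swapEF.
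\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(Statement 1)} Let $k=\floor{T/4}-1$, so that $T\ge4k+4$. Each period has a good room and a bad room. Identify a bundle with the set $X$ of periods in which it has the good room, and write $\bar X$ for the complement.

Choose sets $S_1$ and $S_2$ of $k+2$ periods each, with exactly one period $t^*$ in common. The set $Z=\bar S_1\cap\bar S_2$ has at least $2k+1$ periods. Let $s(X)$ be the number of periods in $X$, with $t^*$ counted as one half. For $\{i,j\}=\{1,2\}$, let $U_i$ be the family of sets $X$ that satisfy at least one of
\[
\text{(a) } X\supsetneq S_i,\qquad\text{(b) } |\bar S_i\setminus X|\le k,\qquad\text{(c) } X\supseteq\bar S_j.
\]
This family is closed under taking supersets and does not contain $S_i$. The utility of agent $i$ is
\[
v_i(X)=
\begin{cases}
s(X)+2T&\text{if }X\in U_i,\\
s(X)+T&\text{if }X=S_i,\\
s(X)&\text{otherwise.}
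\end{cases}
\]
A null object counts as a bad room and lowers utility by a further $1$. Since $v_i$ is strictly increasing in $X$, the preferences are responsive.

Every $X\in U_1$ intersects every $Y\in U_2$. Suppose instead that they are disjoint. If $X$ satisfies (a), then $Y$ is a proper subset of $\bar S_1$. So $Y$ fails (c), it fails (a) because it misses $t^*$, and it fails (b) because it misses the $k+1$ periods of $S_1\setminus S_2$. Thus $X$ does not satisfy (a), and by symmetry neither does $Y$. Each of them therefore misses at most $k$ periods of $Z$, which contradicts $|Z|\ge2k+1$.

Now let $(X,\bar X)$ be Pareto efficient. By the previous paragraph and symmetry, we may assume that $X\notin U_1$. If $s(X)>s(S_1)$, then both agents prefer the allocation $(S_1,\bar S_1)$, because $v_1(X)=s(X)<T$ and $\bar S_1\in U_2$. Hence $s(X)\le s(S_1)=k+\frac32$.

After at most $k$ swaps, agent 1 has a set $Y$ with
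\[
s(Y)\le2k+\tfrac32<2k+2\le s(\bar Y).
\]
Conditions (b) and (c) each require at least $2k+2$ periods other than $t^*$, so $Y$ satisfies neither. If $Y\not\supseteq S_1$, then $v_1(Y)=s(Y)<v_1(\bar Y)$. If $Y\supseteq S_1$, then $|Y\setminus S_1|\le k$. So $\bar Y$ satisfies (b) for agent 1, and $v_1(\bar Y)=s(\bar Y)+2T>v_1(Y)$. In both cases, agent 1 still envies agent 2.

\medskip
\textbf{(Statement 2)} Let $k=\floor{T/4}\ge1$, and let $C$ be the set of periods in which the agents prefer the same object. In any other period, Pareto efficiency gives each agent her preferred object. So we may identify allocations with pairs $(X,\bar X)$, where $X\subseteq C$ is the set of periods in which agent 1 has the preferred object, and now $\bar X=C\setminus X$. Let $v_i(X)$ be the utility to $i$ of having her preferred object in exactly the periods outside $\bar X$. Then $v_i$ is strictly increasing.

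Call $X$ \df{poor for $i$} if $v_i(X\cup K)<v_i(\bar X\setminus K)$ for all $K\subseteq\bar X$ with $|K|\le k$. If $i$ has $X$ and swaps in $K$, then the other agent's bundle is worth at most $v_i(\bar X\setminus K)$ to her. So $k$ swaps remove her envy unless $X$ is poor for her.

Suppose that no Pareto efficient allocation is $k$-swapEF. Then in each of them some agent has a set that is poor for her. The allocations $(\emptyset,C)$ and $(C,\emptyset)$ are Pareto efficient, and $C$ is poor for neither agent. We can therefore make two choices. Among the Pareto efficient allocations in which agent 1 has a poor set, let $(S,\bar S)$ be the best for her. Among the Pareto efficient allocations that give her more than $v_1(S)$, let $(\bar R,R)$ be the worst for her. Then $R$ is poor for agent 2. Moreover,
\begin{equation}\label{eq:cut}
v_1(X)>v_1(S)\ \text{ and }\ v_2(Y)>v_2(R)\quad\Longrightarrow\quad X\cap Y\ne\emptyset.
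\end{equation}
Otherwise, some Pareto efficient allocation would give agent 1 more than $v_1(S)$ and agent 2 more than $v_2(R)$. It would give agent 1 at least $v_1(\bar R)$, and so it would dominate $(\bar R,R)$.

Because $S$ and $R$ are poor, $v_1(\bar S\setminus K)>v_1(S)$ and $v_2(\bar R\setminus K)>v_2(R)$ whenever $|K|\le k$. Let $Z=\bar S\cap\bar R$. We apply \eqref{eq:cut} four times.
\begin{enumerate}
\item $|Z|\ge2k+1$. Otherwise, write $Z=K\cup K'$ with $|K|,|K'|\le k$, and take $X=\bar S\setminus K$ and $Y=\bar R\setminus K'$.
\item $S\cap R\ne\emptyset$. Otherwise, take $X=S\cup\{z\}$ and $Y=R\cup\{z'\}$ for distinct $z,z'\in Z$.
\item $S\ne R$. Otherwise, take $X=S\cup\{z\}$ and $Y=\bar R\setminus\{z\}$ for some $z\in Z$.
\item If $R\setminus S\ne\emptyset$, then $|S\setminus R|\ge k+1$. Otherwise, take $X=S\cup R$ and $Y=\bar R\setminus(S\setminus R)$. Symmetrically, if $S\setminus R\ne\emptyset$, then $|R\setminus S|\ge k+1$.
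\end{enumerate}
By the last two points, $S\setminus R$ and $R\setminus S$ both have at least $k+1$ periods. Hence $T\ge(2k+1)+1+2(k+1)=4k+4$, which contradicts $k=\floor{T/4}$.
\end{proof}

\subsection{The guarantees of TTC+SD cannot be made efficient}

Proposition~\ref{prop:responsive} leaves two ways out: we might assume directional separability, or we might settle for swapBE. The TTC+SD result of \citet{EGL} does both. Even so, efficiency can force an amount of envy that is linear in $T$.

\begin{proposition}\label{prop:directional}
For every $k\ge1$, there is a problem with two agents, $T=30k+5$ periods, and responsive and directionally separable preferences, in which no Pareto efficient allocation is $k$-swapBE, $k$-swapEF, or EF$k$.
\end{proposition}

\begin{proof}
Let $q=6k+1$. Call the first $2q$ periods \emph{early} and the last $3q$ periods \emph{late}. Each period has a good room and a bad room. A bundle with $x$ good early rooms and $a$ good late rooms gives the agents utilities
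\begin{align*}
v_1(x,a)&=x+2\max\{x-q,0\}+a+b(x),\\
v_2(x,a)&=x+2\min\{x,q\}+a,
\end{align*}
where $b(0)=\frac12$, $b(q)=\frac14$, and $b(x)=0$ otherwise. As before, a null object counts as a bad room and lowers utility by a further $1$.

Replacing a bad room by a good one raises utility by at least $\frac12$ and at most $3$. So the preferences are responsive. They are also directionally separable. Two histories of the same length within the early periods are ranked by their numbers of good rooms, and appending the same early room to both preserves this ranking. Appending the same late room to two histories adds the same amount to both utilities.

\begin{claim}\label{cl:envy}
In every Pareto efficient allocation, some agent values the other's bundle at least $q-\frac12$ above her own.
\end{claim}

Suppose that agent 1 has $(x,a)$, so that agent 2 has $(2q-x,3q-a)$. Let $\varphi=x+2\max\{x-q,0\}+a$. The agents' utilities are $\varphi+b(x)$ and $7q-\varphi$. So a Pareto efficient allocation maximizes $b(x)$ among the allocations with the same $\varphi$. There are three cases.
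\begin{enumerate}
\item $\varphi\le3q$. Since $(0,\varphi)$ is feasible, $x=0$. Agent 1 values her own bundle at no more than $3q+\frac12$, and the other at no less than $v_1(2q,0)=4q$.
\item $3q<\varphi\le4q$. Now $x=0$ is infeasible and $(q,\varphi-q)$ is feasible, so $x=q$. Agent 2 values her own bundle at $7q-\varphi<4q$, and the other at $2q+\varphi>5q$.
\item $\varphi>4q$. Since $a\le3q$, we have $q<x\le2q$. Agent 2 values her own bundle at $7q-\varphi<3q$, and the other at $x+2q+a\ge\varphi>4q$.
\end{enumerate}
This proves the claim.

Now suppose that $\mu$ is $k$-swapBE. For any $i,j$, take $o$ and $D$ as in the definition. Changing one room changes utility by at most $3$, so
\[
v_i(\mu(j))-3k\le v_i(o_D,\mu_{-D}(j))\le v_i(\mu_D(j),o_{-D})\le v_i(o)+3k\le v_i(\mu(i))+3k.
\]
Thus envy is at most $6k$ in every $k$-swapBE allocation, and hence in every $k$-swapEF allocation. Removing a room lowers utility by at most $4$, so envy is at most $4k$ in every EF$k$ allocation. Since $q-\frac12>6k$, Claim~\ref{cl:envy} shows that none of these allocations is Pareto efficient.
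\end{proof}

\begin{thebibliography}{99}

\bibitem[Biswas and Barman(2018)]{BB}
Biswas, A. and S. Barman (2018): ``Fair Division Under Cardinality Constraints,'' in \emph{Proceedings of IJCAI}. arXiv:1804.09521.

\bibitem[Bogomolnaia et~al.(2025)]{BBV}
Bogomolnaia, A., A. Baklanov, and E. Victorova (2025): ``Teams Formation: Efficiency and Approximate Fairness,'' \emph{Games and Economic Behavior}.

\bibitem[Caragiannis et~al.(2019)]{CKMPSW}
Caragiannis, I., D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang (2019): ``The Unreasonable Fairness of Maximum Nash Welfare,'' \emph{ACM Transactions on Economics and Computation}, 7(3).

\bibitem[Caragiannis and Narang(2024)]{CN}
Caragiannis, I. and S. Narang (2024): ``Repeatedly Matching Items to Agents Fairly and Efficiently,'' \emph{Theoretical Computer Science}. arXiv:2207.01589.

\bibitem[Chandramouleeswaran and Nimbhorkar(2026)]{ChN}
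Chandramouleeswaran, H. and P. Nimbhorkar (2026): ``Approximate Envy-Freeness and Pareto Optimality Beyond Additivity,'' arXiv:2607.18220.

\bibitem[Cookson et~al.(2026)]{CRDS}
Cookson, B., J. de Raaij, M. Dupr\'e la Tour, and N. Shah (2026): ``Balanced Fair Division,'' arXiv:2612.29275.

\bibitem[Echenique et~al.(2025)]{EGL}
Echenique, F., S. Goel, and S. Lee (2025): ``Swap Bounded Envy,'' arXiv:2508.09290.

\bibitem[Igarashi and Meunier(2025)]{IM}
Igarashi, A. and F. Meunier (2025): ``Fair and Efficient Allocation of Indivisible Items under Category Constraints,'' arXiv:2503.20260.

\bibitem[Mackenzie and Suzuki(2026)]{MS}
Mackenzie, S. and M. Suzuki (2026): ``When One Good Is Not Enough: EF1 and Pareto Optimality Are Not Compatible for Submodular Valuations,'' arXiv:2607.17811.

\bibitem[Shoshan et~al.(2023)]{SHS}
Shoshan, H., N. Hazon, and E. Segal-Halevi (2023): ``Efficient Nearly-Fair Division with Capacity Constraints,'' in \emph{Proceedings of AAMAS}. arXiv:2205.07779.

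\bibitem[Tadenuma(1996)]{Tad}
Tadenuma, K. (1996): ``Trade-off between Equity and Efficiency in a General Economy with Indivisible Goods,'' \emph{Social Choice and Welfare}, 13.

\bibitem[Teh(2026)]{Teh}
Teh, N. (2026): ``Fair Division with Strictly Increasing Valuations: A Tight Threshold for Two-Agent EF1 and PO,'' arXiv:2607.23367.

\end{thebibliography}

\end{document}
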